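# On Training Recurrent Neural Networks on Sequences Longer than Their Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

How long a sequence can gradient descent store in a recurrent neural network (RNN) with $m$ neurons? The network has $m^2$ recurrent weights, but existing convergence guarantees for arbitrary labels end before the length reaches $m$.

We prove that nearly all of this capacity can be reached by training. Consider $n$ sequences of length $L$ whose prefixes are separated, with an arbitrary label in $\mathbb R^d$ at every step. Gradient descent and SGD fit these labels at a linear rate using a ReLU Elman network of width $\widetilde O(\sqrt{nLd}+d)$. This is optimal in $n$, $L$ and $d$ up to logarithmic factors. In particular, $m$ neurons can be trained in polynomial time to generate any sequence of length $m^2/\mathrm{polylog}(m)$ from one start token, with no further input. We use a mirrored orthogonal initialization and a polynomially large output scale.

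At this initialization nothing fades, so the interference between labels accumulates over the whole horizon. Our main tool, proved with Hardy space methods, shows that the accumulation costs only a factor $\log L$.

# 1 Introduction

Allen-Zhu, Li and Song [1] proved that gradient descent (GD) and stochastic gradient descent (SGD) train a ReLU RNN to fit arbitrary labels. Their data assumption concerns only the first token of each sequence. All later tokens may be zero, so their theorem covers the task of *generating* a prescribed sequence from a cue. The price is a width $m$ that is a large polynomial in the number $n$ of sequences and their length $L$.

Experiments suggest that the capacity of a trained RNN is instead proportional to its number of weights [9]. Hand-built networks agree with this scaling: $O(\sqrt L)$ threshold neurons can simulate any binary automaton with $L$ states [14, 16]. Neither finding tells us what a gradient method can provably achieve.

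**The Barrier at $L=m$.** Several arguments end when the length reaches the width.

- If only the output layer is trained, at most $m$ arbitrary labels can be fitted.
- The free output of a linear RNN satisfies a recurrence of order $m$, so it has only $2m$ degrees of freedom.
- The analysis of [1] spends one fresh Gaussian direction of the weight matrix on every hidden state. There are only $m$ such directions.

## 1.1 Our Question

We ask:

- *Can gradient descent fit sequences that are much longer than the network is wide?*
- *Can it do so with about one weight per label, even if the inputs give no indication of time?*

**Motivations.** One of the questions behind [1] is how a shared recurrent unit learns the label at one step without disturbing the labels at other steps. When $nL\ll m$, the hidden states can be linearly independent, and each label can have its own direction. When $L\gg m$, this explanation is unavailable. Moreover, a network without inputs has to keep its own clock. The dynamics that preserve the clock also preserve every disturbance caused by a weight update.

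**Our Result.** We keep the architecture, the loss and the algorithms of [1]. The network is
$$h_\ell=\phi(Wh_{\ell-1}+Ax_\ell)\in\mathbb R^m,\qquad y_\ell=Bh_\ell\in\mathbb R^d,$$
where $\phi$ is the ReLU. All entries of $W$ are trained by full backpropagation through time. The parameter $\delta$ below measures how far any two input prefixes are from being parallel.

**Theorem** (informal)**.** *If $m\ge\widetilde\Omega\big(\delta^{-4}(\sqrt{nLd}+d)\big)$, then with high probability over a mirrored orthogonal initialization, for every choice of labels, GD and SGD reach training error $\varepsilon$ in $\mathsf{poly}(m,n,L,\delta^{-1})\log\frac1\varepsilon$ iterations.*

For one sequence generated from one start token, $\delta=1$ at every length.

**Our Contribution.**

- To our knowledge, this is the first convergence theorem for an RNN with arbitrary labels at every step that allows $L\gg m$. The inputs are worst-case, and the width is optimal in $n,L,d$ up to logarithms.
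- We replace the fresh-randomness argument by a symmetry argument that is valid at every horizon.
- We prove a deterministic bound on the interference that accumulates in a linear recurrence (Theorem 5). It needs no decay of memory.

Our initialization differs from that of [1] in two ways. First, it is orthogonal and mirrored. Some change is needed here, because i.i.d. Gaussian weights of any variance have exploding or vanishing gradients at these lengths (Proposition 3.2). Second, the output starts at zero and has a polynomially large scale, so training is lazy in the sense of [8]. We do not prove the theorem at the output scale of [1].

## 1.2 Other Related Works

Later finite-width guarantees for nonlinear RNNs [2, 7] concern structured targets and need width polynomial in $L$. Cayci and Eryilmaz [7] obtain a logarithmic dependence on $n$ for diagonal networks, with a factor exponential in $L$ when the memory is long. Seleznova [20] shows that linear Gaussian recurrences depart from their infinite-width behavior at length $\sqrt m$.

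For feedforward networks, a nearly optimal number of weights suffices in the tangent regime on random or generic inputs [4, 6, 18]. The closest result is that of Bombari, Amani and Mondelli [4]. They prove convergence at square-root width for smooth deep networks on i.i.d. inputs, and they also duplicate neurons and enlarge the output scale. Their proof keeps one layer of the Jacobian and discards the others. With shared weights, all $L$ layers add into the same matrix, and none can be discarded.

Mirrored initialization is the "looks linear" scheme of Balduzzi et al. [3]. Rotations were used as a clock by Henaff, Szlam and LeCun [13]. We credit the proof techniques that we borrow where they are used.

# 2 Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and linear maps. When matrices are the inputs or outputs of a linear map, they carry the Frobenius norm $\|\cdot\|_F$. The functions $\phi$, $\mathrm{sgn}$ and $|\cdot|$ act entrywise, and $\odot$ is the entrywise product. The letter $C$ denotes an absolute constant that may change between lines.

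**Definition 2.1.** *A family of vectors $(\zeta_p)$ is $\delta$-separated if*
$$\|a\zeta_p+b\zeta_q\|^2\ge\delta^2(a^2+b^2)\qquad\text{for all }p\ne q\text{ and }a,b\in\mathbb R .$$

## 2.1 Elman Recurrent Neural Network

Let $L\ge2$. A *position* is a pair $p=(i,\ell)\in[n]\times[L]$, and $p^-=(i,\ell-1)$. Given tokens $x_p\in\mathbb R^{d_x}$, the network computes
$$h_{i,0}=0,\qquad h_p=\phi(Wh_{p^-}+Ax_p),\qquad y_p=Bh_p .$$
For a discount $\gamma\in(0,1]$, the *history* of $p=(i,\ell)$ is
$$X_p=(x_{i,\ell},\ \gamma x_{i,\ell-1},\ \dots,\ \gamma^{\ell-1}x_{i,1},\ 0,\dots,0)\in(\mathbb R^{d_x})^L .$$

**Assumption 2.2.** *Every position satisfies $\sum_{a=0}^{\ell-1}\gamma^a\|x_{i,\ell-a}\|\le1$, and the $nL$ histories are $\delta$-separated for some $\delta\in(0,1]$.*

The first condition only fixes the scale. Examples are given in Proposition 3.1.

**Definition 2.3** (random initialization)**.** *Let $m=4k$. Independently draw a Haar orthogonal matrix $Q\in\mathbb R^{k\times k}$ and matrices $A_0\in\mathbb R^{k\times d_x}$, $B_0\in\mathbb R^{d\times k}$ with i.i.d. $\mathcal N(0,1/k)$ entries. With $R=\gamma Q$ and an output scale $\alpha>0$, set*
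$$W^{(0)}=\begin{pmatrix}R&-R&0&0\\-R&R&0&0\\0&0&R&-R\\0&0&-R&R\end{pmatrix},\quad A=\begin{pmatrix}A_0\\-A_0\\A_0\\-A_0\end{pmatrix},\quad B=\alpha\begin{pmatrix}B_0&-B_0&-B_0&B_0\end{pmatrix}.$$

Since $\phi(u)-\phi(-u)=u$, the initial preactivation at $p$ is $(u_p,-u_p,u_p,-u_p)$, where
$$u_{i,0}=0,\qquad u_p=Ru_{p^-}+A_0x_p. \tag{2.1}$$
All initial outputs are zero. We write
$$\rho=mnL/\delta,\qquad \Lambda=\log\rho .$$
"With high probability" (w.h.p.) means with probability $1-O(\rho^{-2})$.

**Assumption 2.4.** *For a sufficiently large absolute constant $C_0$,*
$$m\ge C_0\,\delta^{-4}\big(\sqrt{nLd}+d\big)\Lambda^6 .$$

## 2.2 Objective and Gradient

The first output does not depend on $W$. As in [1], labels $y_p^*$ are therefore given on $\mathcal I=[n]\times\{2,\dots,L\}$. Let $N=|\mathcal I|$ and assume $\|y_p^*\|\le1$. Stack the outputs into $y(W)\in\mathbb R^{Nd}$, let $J(W)$ be the Jacobian of this map, and put
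$$\mathsf{loss}(W)=y(W)-y^*,\qquad f(W)=\tfrac12\|\mathsf{loss}(W)\|^2 .$$
We study the iteration
$$W^{(t+1)}=W^{(t)}-\eta\,J(W^{(t)})^\top\,\Omega_t\,\mathsf{loss}(W^{(t)}). \tag{2.2}$$
The $\Omega_t$ are i.i.d. diagonal matrices, independent of the initialization, with mean $I$ and entries in $[0,N]$. GD is the case $\Omega_t=I$. Sampling a mini-batch of sequences, or of positions, gives SGD.

We will use the following weight directions. For $S\in\mathbb R^{k\times k}$, let $\Delta(S)\in\mathbb R^{m\times m}$ have top-left block $\begin{pmatrix}S&S\\S&S\end{pmatrix}$ and zeros elsewhere. Call an element $v=(v_p)_{p\in\mathcal I}$ of $\mathbb R^{\mathcal I}\otimes\mathbb R^k$ a *drive*, and define
$$\mathsf{Drive}(S)_p=\mathrm{sgn}(u_p)\odot S|u_{p^-}|,\qquad \mathsf{Out}(v)_{i,\ell}=\sum_{s=2}^{\ell}B_0R^{\ell-s}v_{i,s}.$$

**Fact 2.5.** *If no $u_p$ has a zero coordinate, then $J(W^{(0)})\Delta(S)=\alpha\,\mathsf{Out}(\mathsf{Drive}(S))$.*

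*Proof.* Let $a_p$ be the derivative along $\Delta(S)$ of the first block of $h_p$ minus the second block. Then $a_{i,1}=0$, and
$$a_p=\mathbb 1_{u_p>0}\odot(Ra_{p^-}+S|u_{p^-}|)-\mathbb 1_{u_p<0}\odot(-Ra_{p^-}+S|u_{p^-}|)=Ra_{p^-}+\mathsf{Drive}(S)_p .$$
The last two blocks do not move, so the derivative of $y_p$ is $\alpha B_0a_p$. □

# 3 Our Results

Assumptions 2.2 and 2.4 are in force in Theorems 1–4. The exponents of $\rho$ are crude.

**Theorem 1** (GD)**.** *Let $\alpha\ge\rho^{51}$ and $\eta=\rho^{-29}\alpha^{-2}$. With probability at least $1-1/\rho$ over the initialization, simultaneously for all labels and all $t\geq 0$, GD satisfies*
$$f(W^{(t)})\le(1-\rho^{-48})^t\,f(W^{(0)}).$$

**Theorem 2** (SGD)**.** *With the same parameters and on the same event, the following holds for all labels, all $\varepsilon\in(0,1)$ and all $T\ge\rho^{48}\log(\rho^3/\varepsilon)$. Iteration (2.2) satisfies $f(W^{(T)})\le\varepsilon$ with probability at least $1-1/\rho$ over the $\Omega_t$.*

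The next proposition gives three kinds of data to which the theorems apply.

**Proposition 3.1.** *In (a) and (b), let $\gamma=1$, and let the first tokens be unit vectors with $\|x_{i,1}\pm x_{j,1}\|\ge\delta_0$ for $i\ne j$, where $\delta_0\in(0,1]$.*

*(a) (Generation.) If all later tokens are zero, Assumption 2.2 holds with $\delta=\delta_0/2$. If also $n=1$, it holds with $\delta=1$.*

*(b) (The data of [1].) Let the later tokens be arbitrary, of norm at most one. After multiplying the first tokens by $1/2$ and the others by $\delta_0/(8L)$, the assumption holds with $\delta=\delta_0/8$. After multiplying all tokens by $1/L$ instead, it holds with $\delta=\delta_0/(2L)$.*

*(c) (Text.) Let $n=1$ and $\tau\ge2$. Let the tokens be the one-hot encodings, divided by $\tau$, of a text in which no block of $\tau$ symbols occurs twice. The assumption holds with $\gamma=1-1/\tau$ and $\delta=1/(5\tau)$.*

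Thus every data set allowed in [1] can be fitted at width $\widetilde O(\delta_0^{-4}(\sqrt{nLd}+d))$, provided that the first token is given a larger weight than the others. With equal weights, our bound is larger by a factor $L^4$.

In (c), take the next symbol as the label and let $\varepsilon<1/8$. The trained network then recites the text under greedy decoding from its first two symbols. A uniformly random text has $\tau=O(\log L)$ with probability tending to one.

**Proposition 3.2.**

*(a) Fix any inputs and any $A,B$. If $\inf_Wf(W)=0$ for all labels, then $m\ge\max\{\sqrt{Nd},\,d\}$.*

*(b) Let $W$ have i.i.d. centered Gaussian entries of any positive variance, independent of $A,B$. On a sequence of length $L\ge3$ whose later tokens are zero, for every $t>0$,*
$$\Pr\big[e^{-t}\le\|\partial y_L/\partial W\|\le e^{t}\big]\le\frac{2tm}{L-2}.$$

**Main Technical Theorems.** Convergence follows from two properties of the Jacobian.

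**Theorem 3.** *W.h.p., $\|J(W^{(0)})^\top z\|_F\ge\alpha\rho^{-9}\|z\|$ for all $z\in\mathbb R^{Nd}$.*

**Theorem 4.** *W.h.p., no ReLU changes its state on the ball $\|W-W^{(0)}\|\le\rho^{-5}$, and on this ball*
$$\|J(W)\|\le\alpha\rho^2,\qquad \|J(W)-J(W^{(0)})\|\le\alpha\rho^3\|W-W^{(0)}\| .$$

Theorem 3 rests on a statement about linear systems. Let $\Pi$ be the orthogonal projection onto
$$\mathcal P=(\ker\mathsf{Out})^\perp .$$
Then $\|\Pi v\|$ is the least norm of a drive that cancels the outputs of $v$. For $w\in\mathbb R^{\mathcal I}$ and $g\in\mathbb R^k$, the drive $w\otimes g$ equals $w_pg$ at position $p$.

**Theorem 5** (cross-talk bound)**.** *Let $R\in\mathbb R^{k\times k}$ be any matrix with $\|R\|\le1$, and let $B_0\in\mathbb R^{d\times k}$ have rank $d<k$. For every orthonormal basis $\mathbf e_1,\dots,\mathbf e_k$ and every $w\in\mathbb R^{\mathcal I}$,*
$$\sum_{a=1}^k\|\Pi(w\otimes\mathbf e_a)\|^2\le\beta\|w\|^2,\qquad\text{where }\beta=200\,d\log(2L).$$

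**An Open Question.** Do Theorems 1 and 2 hold at the usual output scale? Many ReLUs would then change state during training, and our argument does not control the Jacobian after they do.

## 3.1 Conclusion

A recurrent network does not need a neuron for each time step in order to be trainable. On separated data, the number of labels that gradient descent can store is determined, up to logarithms, by the number of weights. This remains true when the network has to carry its cue and its clock through the entire sequence.

# PROOF SKETCH

Sections 4–6 explain the argument for Theorem 3. Complete proofs are in the appendix.

## 4 Basic Properties at Random Initialization

The linear states $u_p$ have nearly the same inner products as the histories $X_p$. The reason is that $|\mathrm{tr}\,Q^s|=\widetilde O(\sqrt k)$ for all $1\le s\le L$, even when $L\gg k$.

We then condition on the entire linear system, except for the basis in which it is written. This basis is uniformly random. It has no effect on the linear dynamics, but it determines where the ReLUs bend. Each neuron therefore provides a fresh random direction, however long the network has run.

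## 5 Proof Sketch of Theorem 5: Cross-Talk

Changing the incoming weights of one mirrored pair of neurons creates a drive $w\otimes g$, where $g$ is the random direction of that pair. With only $k$ weights, we cannot confine $w$ to one position. The unwanted part of $w$ is the cross-talk.

Because $R$ does not contract, the squared output caused by cross-talk can be $L$ times that of a memoryless system. Losing this factor would bring back the requirement $m\ge L$. We measure instead the norm of the drive needed to *cancel* the cross-talk.

In the frequency domain, the output sees only $d$ of the $k$ directions at each frequency. If the cancelling drive could start at time $-\infty$, this would give $\beta=d$. It has to start when the sequence starts, and the additional cost is the squared norm of a Hankel operator. We bound that cost by a log-determinant. A determinant identity reduces the dimension of the latter from $k-d$ to $d$, which gives $O(d\log L)$.

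## 6 Proof Sketch of Theorem 3: Gradient Lower Bound

We construct a right inverse of $\Pi\circ\mathsf{Drive}$. In this sketch, $\delta$ is constant.

A first group of $r\approx k/\Lambda$ neurons provides addresses. For each position $p$, some linear combination of their activities is close to $1$ at $p$ and is $\widetilde O(r^{-1/2})$ elsewhere.

A second group of $r$ neurons writes the target drive, one neuron at a time. By Theorem 5, each neuron removes an expected $\widetilde\Omega(r/(Nd))$ fraction of the squared residual when $N\ge r$. Hence $r^2\ge\widetilde\Omega(Nd)$ suffices. This use of boosting follows Bubeck et al. [6].

Both groups use rapidly oscillating test functions. Such a function detects the kink belonging to one position and averages out the kinks of the others. It plays the role of the single sign flip in [1, Section 6.2].

# 7 Appendix Roadmap

- Appendix A states the results that we cite.
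- Appendix B proves the basic properties at initialization.
- Appendices C, D and E prove Theorems 4, 5 and 3, respectively.
- Appendix F proves Theorems 1 and 2.
- Appendix G proves Propositions 3.1 and 3.2.

# Appendix

# A Preliminaries

**Fact A.1** (standard concentration bounds; see [10, 23])**.**

*(a) If $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.*

*(b) For a standard Gaussian vector $g$ and a fixed matrix $H$, we have $|g^\top Hg-\mathrm{tr}H|\le C(\|H\|_F\sqrt t+\|H\|t)$ with probability at least $1-2e^{-t}$.*

*(c) A sum of $r$ martingale differences, each with conditional subgaussian norm at most $\sigma$, has absolute value at most $C\sigma\sqrt{rt}$ with probability at least $1-2e^{-t}$.*

**Fact A.2** (Tropp [22, Theorem 1.5])**.** *Let $H_j$ be fixed $a\times b$ matrices and $g_j$ independent standard Gaussians. If $\|\sum_jH_jH_j^\top\|$ and $\|\sum_jH_j^\top H_j\|$ are at most $\sigma^2$, then*
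$$\Pr\Big[\Big\|\sum_jg_jH_j\Big\|\ge t\Big]\le(a+b)e^{-t^2/(2\sigma^2)} .$$

**Fact A.3** ([17, Section 3.2] and [15, Theorem 7])**.** *Condition a Haar orthogonal $k\times k$ matrix on its determinant. Apart from at most two fixed eigenvalues $\pm1$, its eigenvalues are pairs $e^{\pm\mathrm i\theta_j}$, where the angles form a determinantal process on $(0,\pi)$. Its intensity is a constant plus a sum of terms $\pm\pi^{-1}\cos(a\theta)$ with distinct positive integers $a$. The number of angles in any Borel set is distributed as a sum of at most $k/2$ independent Bernoulli variables.*

**Fact A.4** (matrix Fejér–Riesz theorem; see [11])**.** *A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $F(z)^*F(z)$ there, for some matrix polynomial $F$ that is invertible on $|z|\le1$.*

# B Basic Properties at Random Initialization

**Lemma B.1.** *W.h.p., the following hold.*

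*(a) The singular values of $B_0$ lie in $[1/2,2]$.*

*(b) The states $u_p$ have norm at most $2$ and are $(\delta/2)$-separated.*

*(c) Every coordinate of every $u_p$ has absolute value at least $\rho^{-4}$.*

*Proof.* Part (a) follows from Fact A.1(a).

For (b), fix $s\ge1$ and condition on $\det Q$. The intensity in Fact A.3 gives $|\mathbb E\,\mathrm{tr}\,Q^s|\le3$. Moreover,
$$\sum_j(1+\cos s\theta_j)=\int_0^2\#\{j:1+\cos s\theta_j>t\}\,dt .$$
Each count, after centering, has subgaussian norm $O(\sqrt k)$. By the triangle inequality, so does the centered integral. Hence w.h.p. $|\mathrm{tr}\,Q^s|\le C\sqrt{k\Lambda}$ for all $1\le|s|\le L$.

Fix $Q$ and two tokens $x,x'$. The number $x^\top A_0^\top Q^sA_0x'$ is a quadratic form in the entries of $\sqrt kA_0$, with matrix $k^{-1}xx'^\top\otimes Q^s$. Fact A.1(b) and a union bound show that w.h.p., for all tokens and all $|s|\le L$,
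$$\big|x^\top A_0^\top Q^sA_0x'-\mathbb 1_{s=0}\langle x,x'\rangle\big|\le C\sqrt{\Lambda/k}\,\|x\|\|x'\| .$$
Expand $u_{i,\ell}=\sum_a\gamma^aQ^aA_0x_{i,\ell-a}$ and use the normalization in Assumption 2.2. For all $p,q$ we get
$$|\langle u_p,u_q\rangle-\langle X_p,X_q\rangle|\le C\sqrt{\Lambda/k}\le\delta^2/4 .$$
So $\|u_p\|\le2$, and every $2\times2$ Gram matrix has least eigenvalue at least $\delta^2/2$.

For (c), let $V$ be any orthogonal matrix. Then
$$(VRV^\top,\ VA_0,\ B_0V^\top)\ \text{ has the same law as }\ (R,A_0,B_0), \tag{B.1}$$
and its states are $Vu_p$. The law of $u_p$ is therefore rotation invariant. A coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $t\sqrt k$. Since (b) implies $\|u_p\|\ge\delta/2$, the probability that (b) holds and (c) fails is at most $2nLk^{3/2}\rho^{-4}/\delta\le\rho^{-2}$. □

# C Stability After Adversarial Perturbation (Theorem 4)

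*Proof of Theorem 4.* Work on the event of Lemma B.1. Let $D_p$ be the diagonal $0/1$ matrix of active neurons at initialization. Write
$$W^{(0)}=M(I_2\otimes R)M^\top,\qquad M=I_2\otimes(1,-1)^\top\otimes I_k .$$
Exactly one neuron of each mirrored pair is active, so $M^\top D_pM=I$. A product of $s\ge1$ factors of the form $D_pW^{(0)}$ thus collapses to $DM(I_2\otimes R^s)M^\top$, where $D$ is the leftmost diagonal factor. Its norm is at most $2$.

Let $W=W^{(0)}+W'$ with $\|W'\|\le\rho^{-5}$. Expand a product of at most $L$ factors $D_pW$ in powers of $W'$. It differs from its initial value by at most
$$2\big((1+2\|W'\|)^L-1\big)\le8L\|W'\| , \tag{C.1}$$
and in particular its norm is at most $4$.

Let $h_p$ denote the initial states, so that $\|h_p\|\le3$. Define $\widetilde h_{i,0}=0$ and $\widetilde h_p=D_p(W\widetilde h_{p^-}+Ax_p)$. Then
$$\widetilde h_p-h_p=D_pW(\widetilde h_{p^-}-h_{p^-})+D_pW'h_{p^-},$$
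which gives
$$\|\widetilde h_p-h_p\|\le12L\|W'\|. \tag{C.2}$$
As $\|W\|\le3$, each preactivation moves by at most $39L\|W'\|<\rho^{-4}$. By Lemma B.1(c) and induction on $\ell$, no sign changes, and $\widetilde h_p$ is the true state at $W$. Consequently
$$(J(W)\Delta)_{i,\ell}=\sum_{s=2}^{\ell}B\,(D_{i,\ell}W)\cdots(D_{i,s+1}W)\,D_{i,s}\,\Delta\,\widetilde h_{i,s-1}.$$
Use $\|B\|\le4\alpha$ together with (C.1) and (C.2). We obtain $\|J(W)\|\le C\alpha L\sqrt N$ and $\|J(W)-J(W^{(0)})\|\le C\alpha L^2\sqrt N\|W'\|$. These imply the stated bounds. □

# D Cross-Talk Bound (Theorem 5)

*Proof of Theorem 5.* The projection $\Pi$ acts separately on each sequence, so we may take $n=1$. Index time by $t=0,\dots,L-2$. We have $\|\Pi v\|=\mathrm{dist}(v,\ker\mathsf{Out})$.

**Step 1: a slight contraction.** Put $\theta=1-1/L$. The map $(v_t)\mapsto(\theta^tv_t)$ takes the kernel of $\mathsf{Out}$ for $R$ onto the kernel for $\theta R$. It has norm at most $1$, its inverse has norm at most $e$, and it preserves the form $w\otimes\mathbf e_a$. At the cost of a factor $e^2$, we may therefore assume $\|R\|\le1-1/L$.

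The singular values of $Y(z)=I-zR$ then lie in $[1/L,2]$ for $|z|\le1$.

**Step 2: drives with zero output.** Identify a drive with $v(z)=\sum_tv_tz^t$, and likewise for $w$. The outputs of $v$ are the first $L-1$ Taylor coefficients of $B_0Y(z)^{-1}v(z)$.

Let the columns of $E$ and $E'$ be orthonormal bases of $\ker B_0$ and its orthogonal complement. Fact A.4 factors $E^*Y^*YE$ as $F^*F$ on the unit circle. Define the $k\times(k-d)$ matrix function
$$\Psi(z)=Y(z)EF(z)^{-1}.$$
It is analytic near the closed disc and has full column rank there. On the circle, $\Psi^*\Psi=I$. Also $B_0Y^{-1}\Psi=0$. So for any analytic $g$, the real parts of the first $L-1$ coefficients of $\Psi g$ form an element of $\ker\mathsf{Out}$.

Write $\|\cdot\|_{\mathbb T}$ for the $L^2$ norm on the circle with normalized measure, using the Frobenius norm for matrix values. Let $P_+$ and $P_-$ keep the nonnegative and the negative frequencies. Choosing $g=P_+(w\Psi^*\mathbf e_a)$ gives
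$$\|\Pi(w\otimes\mathbf e_a)\|^2\le\|w\mathbf e_a-\Psi g\|_{\mathbb T}^2=\|w\|^2-\|P_+(w\Psi^*\mathbf e_a)\|_{\mathbb T}^2 .$$
Sum over $a$. Since $\|\Psi\|_F^2=k-d$ on the circle,
$$\sum_a\|\Pi(w\otimes\mathbf e_a)\|^2\le d\|w\|^2+\|P_-(w\Psi^*)\|_{\mathbb T}^2. \tag{D.1}$$

**Step 3: the size of $\Psi$ inside the disc.** Let $U(z)=k-d-\|\Psi(z)\|_F^2$. We claim that
$$0\le U\le b,\qquad b=2d\log(2L). \tag{D.2}$$
The lower bound holds because $U$ is superharmonic and vanishes on the circle.

For the upper bound, $1-x\le-\log x$ gives $U\le-\log\det\Psi^*\Psi$. Put $H=Y^*Y$. Jacobi's identity for complementary minors states that
$$\det(E^*HE)=\det H\cdot\det(E'^*H^{-1}E').$$
Therefore
$$-\log\det\Psi^*\Psi=\log\Big|\frac{\det F}{\det Y}\Big|^2-q,\qquad q=\log\det(E'^*H^{-1}E').$$
The last determinant has size $d\times d$, so $-2d\log2\le q\le2d\log L$ on the closed disc. The first term on the right is harmonic and equals $q$ on the circle. By the maximum principle, it is at most $2d\log L$. This proves (D.2).

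**Step 4: the Hankel term.** The passage from (D.2) to a bound on (D.1) is an instance of the reproducing kernel thesis of Bonsall [5]. We include a proof, following Treil's argument with Uchiyama's lemma [21].

Let $d\mu=\frac2\pi\log\frac1{|z|}\,dx\,dy$ on the disc. For a smooth function $\varphi$, Green's formula reads
$$\int_{\mathbb T}\varphi-\varphi(0)=\int\partial\bar\partial\varphi\,d\mu .$$
Let $g$ be a scalar or matrix polynomial. Taking $\varphi=\|g\|_F^2$ gives
$$\int\|g'\|_F^2\,d\mu\le\|g\|_{\mathbb T}^2. \tag{D.3}$$
Next, $\partial\bar\partial U=-\|\Psi'\|_F^2$, so
$$\partial\bar\partial\big(e^{-U/b}\|g\|_F^2\big)=e^{-U/b}\Big(b^{-1}\|\Psi'\|_F^2\|g\|_F^2+\|g'-b^{-1}(\partial U)g\|_F^2\Big).$$
By (D.2), $e^{-U/b}\ge1/e$. Green's formula now gives
$$\int\|\Psi'\|_F^2\|g\|_F^2\,d\mu\le eb\,\|g\|_{\mathbb T}^2. \tag{D.4}$$

By duality, $\|P_-(w\Psi^*)\|_{\mathbb T}$ is the supremum of $|\int_{\mathbb T}\mathrm{tr}(\Psi^*wg)|$ over $k\times(k-d)$ polynomials $g$ with $g(0)=0$ and $\|g\|_{\mathbb T}=1$. For such $g$,
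$$\Big|\int_{\mathbb T}\mathrm{tr}(\Psi^*wg)\Big|=\Big|\int\mathrm{tr}\big(\Psi'^*(w'g+wg')\big)\,d\mu\Big|\le2\sqrt{eb}\,\|w\| .$$
Here we used Cauchy–Schwarz on each summand. For the first we applied (D.3) to $w$ and (D.4) to $g$, and for the second the reverse.

Substitute this into (D.1) and restore the factor from Step 1. The resulting constant is $e^2(d+4eb)\le200\,d\log(2L)$. □

*Remark* D.1. The logarithm is necessary. Let $R$ be a cyclic shift, $k\ge L$ and $B_0=\mathbf e_1^\top$. The output at time $t$ is then a sum of $t+1$ coordinates of the drive, and these sets of coordinates are disjoint for different $t$. For $w=(1,0,\dots,0)$, the left side of Theorem 5 equals $1+\frac12+\dots+\frac1{L-1}$.

**Corollary D.2.** *Let $P$ be a fixed orthogonal projection on $\mathbb R^k$, and let $\Gamma$ have $s\le k$ independent $\mathcal N(0,P)$ rows. Then*
$$\Pr\big[\|(I\otimes\Gamma)\Pi\|\ge t\big]\le2Nk\,e^{-t^2/(2(s+\beta))}.$$

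*Proof.* Let $\mathbf e_a$ range over an orthonormal basis of the range of $P$, and $\mathbf f_c$ over the standard basis of $\mathbb R^s$. The matrix is a Gaussian series with coefficients $H_{ca}=(I\otimes\mathbf f_c\mathbf e_a^\top)\Pi$. We have
$$\sum H_{ca}^\top H_{ca}=s\,\Pi(I\otimes P)\Pi,\qquad \sum H_{ca}H_{ca}^\top=Z\otimes I_s,$$
where $w^\top Zw=\sum_a\|\Pi(w\otimes\mathbf e_a)\|^2\le\beta\|w\|^2$. Apply Fact A.2. □

# E Gradient Bound at Random Initialization (Theorem 3)

## E.1 Randomness Decomposition

Fix a triple $(R,A_0,B_0)$ that satisfies Lemma B.1(a) and (b). Throughout this appendix, $u_p$, $\mathsf{Out}$, $\mathcal P$ and $\Pi$ refer to this fixed triple. By (B.1), it suffices to prove the theorem for the network built from $(VRV^\top,VA_0,B_0V^\top)$, where $V$ is Haar orthogonal.

Let $V_j$ be the rows of $V$. Almost surely no $Vu_p$ has a zero coordinate. By Fact 2.5, the Jacobian of the rotated network sends $\Delta(S)$ to $\alpha\,\mathsf{Out}(\mathsf{Drive}_V(S))$, where
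$$\mathsf{Drive}_V(S)_q=\sum_{j,l}S_{jl}\,\mathrm{sgn}\langle V_j,u_q\rangle\,|\langle V_l,u_{q^-}\rangle|\;V_j. \tag{E.1}$$

Generate $V$ from i.i.d. vectors $\Gamma_j\sim\mathcal N(0,I_k)$ as follows. Let $P_j$ project onto the orthogonal complement of $\Gamma_1,\dots,\Gamma_{j-1}$, and set
$$G_j=P_j\Gamma_j,\qquad V_j=G_j/\|G_j\| .$$
Given the earlier vectors, $G_j\sim\mathcal N(0,P_j)$. We use only the first $2r$ rows, where $r=\lfloor k/(C_1\Lambda)\rfloor$. The absolute constant $C_1$ is chosen in the next proof, before $C_0$.

Let $\mathcal E_j$ be the event that

- the vectors $P_ju_p$ are $(\delta/4)$-separated, and
- $\|(I\otimes P_j)v\|^2\ge\frac12\|v\|^2$ for all $v\in\mathcal P$.

This event is determined by $\Gamma_1,\dots,\Gamma_{j-1}$, and $\mathcal E_{j+1}\subseteq\mathcal E_j$.

**Lemma E.1.** *The event $\mathcal E_{2r+1}$ holds w.h.p.*

*Proof.* Let $\Gamma$ have rows $\Gamma_1,\dots,\Gamma_{2r}$. W.h.p. its singular values are at least $\sqrt k/2$, so that
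$$\|(I-P_{2r+1})x\|^2\le\tfrac4k\|\Gamma x\|^2\qquad\text{for all }x\in\mathbb R^k .$$
By Corollary D.2, w.h.p. $\|(I\otimes\Gamma)\Pi\|^2\le C\Lambda(r+\beta)$. By Fact A.1(a), w.h.p. the restriction of $\Gamma$ to each plane $\mathrm{span}(u_p,u_q)$ has squared norm at most $C(r+\Lambda)$. Both bounds are at most $k/8$ if $C_1$ and then $C_0$ are large. Hence $P_{2r+1}$ keeps at least half of the squared norm, both on $\mathcal P$ and on each of these planes. □

## E.2 Test Functions

Set $\omega=40\sqrt\Lambda/\delta$. Assumption 2.4 implies $\omega^4\le k$.

**Lemma E.2.** *Let $P$ be an orthogonal projection and $G\sim\mathcal N(0,P)$. Let $(\zeta_p)$ be $(\delta/4)$-separated vectors of norm at most $2$ in the range of $P$, and put $g_p=\langle G,\zeta_p\rangle$. There are scalar functions $\chi_p(G)$ and vector functions $\psi_p(G)$ such that:*

*(a) $|\chi_p|\le C\omega^2$, $\ \|\psi_p\|\le C\omega^2(1+\|G\|)$ and $\|\mathbb E\,\psi_p\psi_p^\top\|\le C\omega^4$;*

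*(b) $\mathbb E[\chi_p|g_p|]=1$ and $\mathbb E[\mathrm{sgn}(g_p)\,G\psi_p^\top]=P$;*

*(c) for $p\ne q$, each of $\mathbb E[\chi_p|g_q|]$, $\mathbb E[\mathrm{sgn}(g_q)\,G\psi_p^\top]$ and $\mathbb E[\psi_q\psi_p^\top]$ has norm at most $\rho^{-10}$.*

*Proof.* For $Z\sim\mathcal N(0,1)$ and large $t$, integration by parts on $[0,\infty)$ gives
$$s(t):=\mathbb E[\mathrm{sgn}(Z)\sin tZ]=\sqrt{2/\pi}\;t^{-1}+O(t^{-3}),$$
$$c(t):=\mathbb E[|Z|\cos tZ]=-\sqrt{2/\pi}\;t^{-2}+O(t^{-4}).$$
Let $t_p=\omega\|\zeta_p\|\in[10\sqrt\Lambda,2\omega]$ and $\widehat\zeta_p=\zeta_p/\|\zeta_p\|$. The vector $G_p^\perp=G-\langle G,\widehat\zeta_p\rangle\widehat\zeta_p$ is centered and independent of $g_p$. Define
$$\chi_p=\frac{\cos\omega g_p}{\|\zeta_p\|\,c(t_p)},\qquad \psi_p=\frac{\sin\omega g_p}{s(t_p)}\,G_p^\perp+\frac{\cos\omega g_p}{c(t_p)}\,\widehat\zeta_p .$$
The two expansions give (a). The first identity in (b) holds by the definition of $c$. In the second, the two summands of $\psi_p$ contribute $P-\widehat\zeta_p\widehat\zeta_p^\top$ and $\widehat\zeta_p\widehat\zeta_p^\top$.

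For (c), write $\zeta_p=\lambda\zeta_q+\sigma\mathbf n$, where $\mathbf n\perp\zeta_q$ is a unit vector and $\delta/4\le\sigma\le2$. Put $Z=\langle G,\mathbf n\rangle$ and condition on $G-Z\mathbf n$. This fixes $g_q$.

Test each matrix in (c) against two unit vectors. In all three cases, the integrand is a sum of terms $Z^je^{\pm\mathrm i\omega\sigma Z}$ with $j\le2$. The coefficients depend only on $G-Z\mathbf n$ and have expected absolute value $O(\omega^4)$. Since $|\mathbb E\,Z^je^{\mathrm itZ}|\le(1+t^2)e^{-t^2/2}$ for $j\le2$, each expectation is at most
$$C\omega^6e^{-\omega^2\delta^2/32}=C\omega^6\rho^{-50}\le\rho^{-10}.\qquad\square$$

On $\mathcal E_j$, let $\chi_{p,j}$ and $\psi_{p,j}$ be these functions for $P=P_j$, $G=G_j$ and $\zeta_p=P_ju_p$. Off $\mathcal E_j$, set them to zero. Note that $\langle G_j,P_ju_p\rangle=\langle G_j,u_p\rangle$.

## E.3 Addressing the Positions

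For $p,q\in\mathcal I$, define
$$K_{pq}=\frac1r\sum_{l=1}^r\chi_{p^-,l}\,|\langle G_l,u_{q^-}\rangle| .$$

**Lemma E.3.** *W.h.p., $|K_{pq}-\mathbb 1_{p=q}|\le\kappa$ for all $p,q\in\mathcal I$, where $\kappa=C\omega^2\sqrt{\Lambda/r}\le\frac12$.*

*Proof.* Each summand has conditional subgaussian norm $O(\omega^2)$. On $\mathcal E_l$, its conditional mean is within $\rho^{-10}$ of $\mathbb 1_{p=q}$, by Lemma E.2 and because $p\ne q$ implies $p^-\ne q^-$. Apply Fact A.1(c), Lemma E.1 and a union bound. Assumption 2.4 gives $\kappa\le1/2$. □

For $j>r$, let $\mathcal G_j$ be the intersection of $\mathcal E_j$ with the event of Lemma E.3. These events also decrease, and $\mathcal G_j$ is determined by $\Gamma_1,\dots,\Gamma_{j-1}$.

## E.4 Progress from One Neuron

For $r<j\le2r$ and $v\in\mathcal P$, let $\mathcal S_jv$ be the $k\times k$ matrix whose only nonzero entries are
$$(\mathcal S_jv)_{jl}=\frac{\|G_j\|\|G_l\|}{r}\sum_{p\in\mathcal I}\langle\psi_{p,j},v_p\rangle\,\chi_{p^-,l},\qquad l\le r. \tag{E.2}$$
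By (E.1), $\mathsf{Drive}_V(\mathcal S_jv)=w\otimes G_j$, where
$$w_q=\mathrm{sgn}\langle G_j,u_q\rangle\sum_pK_{pq}\langle\psi_{p,j},v_p\rangle .$$
Define the linear map $\Phi_j:\mathcal P\to\mathcal P$ by $\Phi_jv=\Pi(w\otimes G_j)$.

**Lemma E.4.** *Condition on $\Gamma_1,\dots,\Gamma_{j-1}$, and suppose $\mathcal G_j$ holds. For every $v\in\mathcal P$,*
$$\mathbb E\langle v,\Phi_jv\rangle\ge\tfrac15\|v\|^2,\qquad \mathbb E\|\Phi_jv\|^2\le\Xi\|v\|^2,\qquad\text{where }\Xi=C\Lambda\beta\omega^4(1+N\kappa^2).$$

*Proof.* Let $\|v\|=1$. Since $\Pi v=v$,
$$\mathbb E\langle v,\Phi_jv\rangle=\sum_{p,q}K_{pq}\;v_q^\top\,\mathbb E\big[\mathrm{sgn}\langle G_j,u_q\rangle\,G_j\psi_{p,j}^\top\big]\,v_p .$$
By Lemma E.2(b), the terms with $p=q$ sum to $\sum_pK_{pp}\|P_jv_p\|^2\ge\frac14$. By Lemma E.2(c), the other terms total at most $N\rho^{-10}$ in absolute value. This proves the first bound.

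The signs disappear in $\|w\|^2$. Parts (a) and (c) of Lemma E.2 give
$$\mathbb E\|w\|^2=\sum_{p,p'}(KK^\top)_{pp'}\,v_p^\top\,\mathbb E[\psi_{p,j}\psi_{p',j}^\top]\,v_{p'}\le C\omega^4(1+N\kappa^2)+CN^2\rho^{-10}.$$
Let $Z=\|(I\otimes G_j^\top)\Pi\|$, so that $\|\Phi_jv\|\le Z\|w\|$. This inequality holds whatever the dependence between $w$ and $G_j$. By Corollary D.2 with $s=1$, we have $Z^2\le C\Lambda\beta$ except with probability $\rho^{-40}$.

To handle the exceptional event, use $Z\le\|G_j\|$ and $\|w\|\le CN\omega^2(1+\|G_j\|)$. They give $\mathbb E[Z^4\|w\|^4]\le\rho^{20}$. By Cauchy–Schwarz, the exceptional event contributes at most $\rho^{-10}$ to $\mathbb E\|\Phi_jv\|^2$. The second bound follows. □

## E.5 Proof of Theorem 3

Put $\nu=1/(5\Xi)$. Define linear maps on $\mathcal P$ by
$$\mathsf{Res}_r=I,\qquad \mathsf{Res}_j=(I-\nu\Phi_j)\,\mathsf{Res}_{j-1}\quad(r<j\le2r).$$
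On $\mathcal G_j$, Lemma E.4 gives
$$\mathbb E\big[\|(I-\nu\Phi_j)v\|^2\,\big|\,\Gamma_1,\dots,\Gamma_{j-1}\big]\le\Big(1-\frac1{25\Xi}\Big)\|v\|^2 .$$
Apply this to the images under $\mathsf{Res}_{j-1}$ of an orthonormal basis of $\mathcal P$. The events $\mathcal G_j$ decrease and $\dim\mathcal P\le Nd\le\rho$, so
$$\mathbb E\big[\|\mathsf{Res}_j\|_F^2\,\mathbb 1_{\mathcal G_j}\big]\le\rho\,e^{-(j-r)/(25\Xi)}. \tag{E.3}$$

Substituting the values of $\beta$, $\omega$ and $\kappa$ gives
$$\Xi\le C\big(d\Lambda^4\delta^{-4}+Nd\,\Lambda^7\delta^{-8}/r\big).$$
Assumption 2.4 gives $r\ge\frac{C_0}{8C_1}\delta^{-4}(\sqrt{Nd}+d)\Lambda^5$. For large $C_0$, it follows that $r\ge125\,\Xi\Lambda$.

By (E.3), Markov's inequality and Lemmas E.1 and E.3, w.h.p.
$$\|\mathsf{Res}_{2r}\|\le\tfrac12,\qquad \|\mathsf{Res}_j\|\le\rho^{5/2}\ \text{ for all }j .$$
Also, w.h.p. $\|G_j\|^2\le2k$ for all $j$. Then (E.2) gives $\|\mathcal S_j\|\le Ck^{3/2}\omega^4\sqrt N\le\rho^4$.

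Telescoping yields $I-\mathsf{Res}_{2r}=\nu\sum_j\Phi_j\mathsf{Res}_{j-1}$. Therefore the map
$$\mathcal S=\nu\sum_{j=r+1}^{2r}\mathcal S_j\,\mathsf{Res}_{j-1}\,(I-\mathsf{Res}_{2r})^{-1}$$
has norm at most $\rho^8$ and satisfies $\Pi\,\mathsf{Drive}_V(\mathcal Sv)=v$ for all $v\in\mathcal P$.

Finally, take any $z\in\mathbb R^{Nd}$ and set $z_{i,1}=0$. With $B_0^+$ the pseudoinverse of $B_0$, the drive
$$v_p=B_0^+z_p-RB_0^+z_{p^-}$$
satisfies $\mathsf{Out}(v)=z$ and $\|v\|\le4\|z\|$. Let $\Delta=\Delta(\mathcal S\Pi v)$, so that $\|\Delta\|_F\le8\rho^8\|z\|$. Since $\mathsf{Out}\circ\Pi=\mathsf{Out}$, the Jacobian $J$ of the rotated network satisfies $J\Delta=\alpha z$. Hence
$$\alpha\|z\|^2=\langle J^\top z,\Delta\rangle\le8\rho^8\,\|J^\top z\|_F\,\|z\| ,$$
which proves the theorem. □

# F Convergence Rate of GD and SGD (Theorems 1 and 2)

We use the path-length argument for nearly linear models [8, 19].

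*Proof of Theorems 1 and 2.* Fix an initialization that satisfies Theorems 3 and 4. This event has probability at least $1-1/\rho$ and does not involve the labels. Put
$$s_-=\tfrac12\alpha\rho^{-9},\qquad s_+=\alpha\rho^2,\qquad r_0=\rho^{-26}.$$
Consider the Frobenius ball of radius $r_0$ around $W^{(0)}$. On it, all singular values of $J$ lie in $[s_-,s_+]$. Any two Jacobians on it differ by at most $2\alpha\rho^3r_0\le s_-^2/(4Ns_+)$. Our step size satisfies
$$\eta\le\frac{s_-^2}{2N^2s_+^4},\qquad \eta s_-^2\ge\rho^{-48}.$$

Write $z_t=\mathsf{loss}(W^{(t)})$ and $J_t=J(W^{(t)})$. The initial outputs vanish, so $\|z_0\|\le\sqrt N$. Let $t^*$ be the first time at which $\|W^{(t)}-W^{(0)}\|_F>r_0/2$.

For $t<t^*$ we have $\|z_t\|\le\sqrt N+s_+r_0/2\le s_+r_0$. The next step has length at most $\eta Ns_+\|z_t\|\le r_0/2$, so it stays in the ball. Thus
$$z_{t+1}=z_t-\eta\,\bar J_tJ_t^\top\Omega_tz_t ,$$
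where $\bar J_t$ is the average Jacobian along the step. Expand the square, replace $\bar J_t$ by $J_t$ in the cross term, and average over $\Omega_t$:
$$\mathbb E_{\Omega_t}\|z_{t+1}\|^2\le\Big(1-2\eta s_-^2+\tfrac12\eta s_-^2+\eta^2N^2s_+^4\Big)\|z_t\|^2\le(1-\eta s_-^2)\|z_t\|^2 .$$
By induction,
$$\mathbb E\big[\|z_t\|^2\,\mathbb 1_{t\le t^*}\big]\le(1-\eta s_-^2)^t\|z_0\|^2. \tag{F.1}$$

The expected length of the path up to time $t^*$ is therefore at most
$$\eta Ns_+\sqrt N\sum_{t\ge0}(1-\eta s_-^2)^{t/2}\le\frac{2N^{3/2}s_+}{s_-^2}\le\rho^{-2}\,\frac{r_0}2 ,$$
where the last step uses $\alpha\ge\rho^{51}$. Markov's inequality gives $\Pr[t^*<\infty]\le\rho^{-2}$.

For GD the path is deterministic, so $t^*=\infty$ and (F.1) is Theorem 1. For SGD, (F.1) and Markov's inequality give
$$\Pr\big[f(W^{(T)})>\varepsilon\big]\le\rho^{-2}+\frac N{2\varepsilon}e^{-T\rho^{-48}}\le\frac1\rho .\qquad\square$$

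# G Examples and Lower Bounds

*Proof of Proposition 3.1.* We use the elementary inequality
$$a^2+\max\{|b|-|a|,0\}^2\ge(a^2+b^2)/3. \tag{G.1}$$

(a) Histories at different times are orthonormal. Two histories at the same time have a Gram matrix with least eigenvalue $1-|\langle x_{i,1},x_{j,1}\rangle|\ge\delta_0^2/2$.

(b) Both scalings satisfy the normalization. Under the first, the first tokens alone give separation $\delta_0/(2\sqrt2)$. The later tokens move each history by at most $\delta_0/8$, which reduces the separation by at most $\sqrt2\,\delta_0/8$.

For the second scaling, consider $aX_{i,\ell}+bX_{j,\ell'}$ before dividing by $L$. If $\ell=\ell'$, the block containing the first tokens has squared norm at least $(a^2+b^2)\delta_0^2/2$. If $\ell>\ell'$, block $\ell$ has norm $|a|$ and block $\ell'$ has norm at least $|b|-|a|$. Apply (G.1).

(c) The normalization holds because $\sum_{a\geq 0}\gamma^a=\tau$. Each of the first $\tau$ blocks of a history is either zero or a one-hot vector times a weight of at least $1/(e\tau)$. Let $\ell>\ell'$. If $\ell'\ge\tau$, one of these blocks contains different symbols in the two histories, and this gives separation $1/(e\tau)$. If $\ell'<\tau$, blocks $\ell'+1$ and $\ell'$ together with (G.1) give separation $1/(\sqrt3\,e\tau)\ge1/(5\tau)$. □

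*Proof of Proposition 3.2.* (a) The map $W\mapsto y(W)$ is semialgebraic. Neither semialgebraic maps nor closures increase dimension [12], so the closure of its image has dimension at most $m^2$. This closure contains an open subset of $\mathbb R^{Nd}$, so $m^2\ge Nd$. Also $B$ must have rank $d$, so $m\ge d$.

(b) Multiplying $W$ by a positive number changes no ReLU state on this input. Hence $\partial y_L/\partial W$ is positively homogeneous of degree $L-2$ in $W$. Condition on $A$, $B$ and $W/\|W\|_F$, which are independent of $\|W\|_F$. Either the derivative is zero, or the event in question confines $\log\|W\|_F$ to an interval of length $2t/(L-2)$.

Up to scale, $\|W\|_F^2$ is a Gamma variable with shape $a=m^2/2$. By Stirling's bound, the density of $\log\|W\|_F$ is at most $2a^ae^{-a}/\Gamma(a)\le2\sqrt{a/(2\pi)}\le m$. □

# References

[1] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS 2019. arXiv:1810.12065.

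[2] Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS 2019.

[3] D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, B. McWilliams. The shattered gradients problem. ICML 2017.

[4] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS 2022.

[5] F. F. Bonsall. Boundedness of Hankel matrices. J. London Math. Soc., 1984.

[6] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

[7] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

[8] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[9] J. Collins, J. Sohl-Dickstein, D. Sussillo. Capacity and trainability in recurrent neural networks. ICLR 2017.

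[10] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[11] M. A. Dritschel, J. Rovnyak. The operator Fejér–Riesz theorem. In *A Glimpse at Hilbert Space Operators*, 2010.

[12] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] M. Henaff, A. Szlam, Y. LeCun. Recurrent orthogonal networks and long-memory tasks. ICML 2016.

[14] B. G. Horne, D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. Neural Networks, 1996.

[15] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

[16] P. Indyk. Optimal simulation of automata by neural nets. STACS 1995.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

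[18] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Annals of Statistics, 2022.

[19] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019.

[20] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

[21] S. Treil. A remark on the reproducing kernel thesis for Hankel operators. St. Petersburg Math. J., 2015.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
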